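# Limits of Outer Approximations with Application to Algorithmic Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors are often run over a relaxation of the output polytope. Martins, Smith and Xing (2009) proposed a condition under which this causes no errors: the data should be separated with Hamming margin by weights whose scaled norm κ is small. We determine how far such a condition can be improved. With $n$ non-constant binary parts, $\kappa\le 1+1/n$ suffices for every relaxation inside the unit cube. On the other hand, there is a problem with an integer program of size $O(n^2)$ on which every polynomial-size linear or semidefinite relaxation already fails at $\kappa=1+O(\log^5 n/n)$. For this problem and $\mathrm{polylog}(n)/n\le\epsilon\le1$, the size needed at $\kappa=1+\epsilon$ is $\exp(\tilde\Theta(\epsilon n))$. The proof improves the dependence on the noise rate $\tau$ in a rank bound of Pelleriti and Pokutta (2026) from $\tau^{3/2}$ to the optimal $\tau$, at the price of logarithmic factors.

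## 1. Introduction

Inference in structured classification amounts to maximizing a linear function over a 0/1 polytope. When this polytope has no short description, it is commonly replaced by a larger set that has one. Data that the exact predictor labels correctly may then be mislabeled by the relaxed predictor under every choice of weights. Kulesza and Pereira (2007) exhibited this failure and introduced *algorithmic separability* to describe its absence. Finley and Joachims (2008) and Meshi et al. (2016) studied why relaxations nevertheless tend to work well.

Martins et al. (2009, Prop. 2) sought a guarantee in terms of the margin. Their condition bounds a quantity $\kappa$ that compares the size of the part scores with the margin per unit of Hamming loss. Its ideal value is 1. One might hope that a well-designed concise relaxation could tolerate $\kappa=2$, or at least $\kappa=1+n^{-0.9}$. We show that neither is possible in general.

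Ruling out all concise relaxations calls for lower bounds on extended formulations (Yannakakis, 1991; Lee et al., 2015; Kothari et al., 2017). The closest work is that of Pelleriti and Pokutta (2026), which builds on Kothari and Lin (2026). They test a slack matrix against a truncated noise operator, evaluated on two distributions with bounded independence. For independence $d$ and noise rate $\tau$, they obtain a rank bound with exponent $\Omega(\tau^{3/2}d)$. Applied to our example, their theorem excludes polynomial size only when $\kappa-1$ exceeds about $n^{-2/3}$. Closing the gap to $1/n$ requires a bound that remains useful when the noise touches only polylogarithmically many coordinates.

Our contributions are the following:

- We prove a semidefinite rank bound with exponent $\Omega(\tau d/\log^4 d)$ (Prop. 6). It improves on the earlier exponent when $\tau\ll\log^{-8}d$. For constant $\tau$, the earlier one is better.
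- We show that the largest $\kappa-1$ that polynomial-size relaxations can always tolerate lies between $1/n$ and $O(\log^5n/n)$ (Props. 1 and 8). For our example we determine the whole trade-off between $\kappa\le2$ and size, up to logarithmic factors in the exponent (Prop. 9).
- We deduce that decoding a random linear code of rate $1/2$, by minimizing Hamming distance over any fixed polynomial-size LP or SDP relaxation, corrects only $O(\log^5 n)$ errors (Cor. 10).

Sec. 2 sets up the problem and gives the positive result. Sec. 3 proves the rank bound, Sec. 4 applies it, and Sec. 5 concludes. Throughout, $\log$ is to base 2.

## 2. Structured Classification and Outer Approximations

Let $V\subseteq\{0,1\}^n$ be the set of outputs and $\mathcal Z=\operatorname{conv}V$. We assume that no coordinate is constant on $V$. An input $x$ gives each part $i$ a feature vector $\mathbf f_i(x)$ with $\|\mathbf f_i(x)\|_\infty\le1$ and $\|\mathbf f_i(x)\|_1\le N_f$. Weights $\mathbf w$ produce scores $c_i=\mathbf w^\top\mathbf f_i(x)$, which satisfy

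$$|c_i|\le\kappa\triangleq\|\mathbf w\|_2\sqrt{N_f}.$$

We say that $\mathbf w$ **separates** an example $(x,y)$ **with a large margin** if

$$c^\top(y-z)\ge\|y-z\|_1\quad\text{for all }z\in V. \tag{1}$$

This says that the structured hinge loss is zero, and it forces $\kappa\ge1$.

An **outer approximation** is a compact convex set $\bar{\mathcal Z}$ with $\mathcal Z\subseteq\bar{\mathcal Z}\subseteq[0,1]^n$. It has **size** $N$ if it is an affine image of the solution set of an $N\times N$ linear matrix inequality. Auxiliary variables, equations and arbitrary real coefficients are allowed. An LP with $N$ inequalities is the diagonal case. The weights **algorithmically separate** $(x,y)$ if $y$ is the unique maximizer of $c^\top z$ over $\bar{\mathcal Z}$.

Martins et al. derive algorithmic separability from (1) and $\kappa<1/L'$. Here every point of $\bar{\mathcal Z}\setminus\mathcal Z$ must lie within $\ell_1$-distance $L'$ of two vertices of $\mathcal Z$, which their proof needs to be distinct. This hypothesis cannot be met when $\bar{\mathcal Z}\ne\mathcal Z$. Indeed, some $\bar z\in\bar{\mathcal Z}$ then violates a valid inequality that is tight at a vertex $v$. The segment from $v$ to $\bar z$ has points outside $\mathcal Z$ arbitrarily near $v$, so $L'\ge1$. The following condition can be met.

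**Proposition 1** *If (1) holds and $\kappa\le1+1/n$, then $\mathbf w$ algorithmically separates $(x,y)$ for every outer approximation.*

*Proof:* Fix $i$, take $z\in V$ with $z_i\neq y_i$, and let $D$ be the set of coordinates where $z$ and $y$ differ. By (1), $\sum_{j\in D}(2y_j-1)c_j\ge|D|$. Hence

$$(2y_i-1)c_i\ge|D|-\kappa(|D|-1)\ge\kappa-(\kappa-1)n>0.$$

So $y$ is the unique maximizer over the whole cube. □

This argument makes no use of the relaxation. We will see that, in the worst case, a polynomial-size relaxation can add very little to it.

## 3. Rank Bounds at Low Noise

We consider matrix-valued functions on $\{0,1\}^n$, with Fourier expansion $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(u)=(-1)^{\sum_{i\in S}u_i}$. Expectations are uniform unless marked. We write $\langle f,g\rangle=\mathbb E\operatorname{tr}(f^*g)$ and

$$\|f\|_2^2=\langle f,f\rangle,\qquad \|f\|_4^2=\|ff^*\|_2,\qquad \|f\|_\infty=\max_u\|f(u)\|_{\rm op}.$$

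The parts of $f$ of degree at most $k$ and above $k$ are $f^{\le k}$ and $f^{>k}$. The noise operator $T_s$ multiplies $\hat f(S)$ by $e^{-s|S|}$. It is self-adjoint and is an average of translations of the cube. For symmetric $g$, we write $g=g_+-g_-$ for the pointwise spectral decomposition into positive semidefinite (PSD) parts. Then $\|g_-\|_2$ is the distance from $g$ to the PSD-valued functions.

A distribution $\mu$ is **$d$-wise uniform** if $\mathbb E_\mu\chi_S=0$ for $0<|S|\le d$. Fix $16\le d\le n$ and put

$$k\triangleq\frac{d}{(320\log d)^2},\qquad \beta\triangleq\frac{k}{20\log^2d}.$$

We follow the plan of Pelleriti and Pokutta. Each factor of a slack matrix is replaced by a polynomial on the whole cube, and noise is shown to make this polynomial almost PSD. This involves approximating squares by low-degree squares. Doing so directly requires polynomial approximation in $L^4$, where the estimates of Eskenazis and Ivanisvili (2020) give the exponent $\tau^{3/2}d$. We avoid that step through property (A3) below.

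### 3.1. Polynomial Models of the Factors

We begin with a cutoff function, built by the classical method of repeated convolution (Ingham, 1934).

**Lemma 2** *There is a finitely supported $\psi:\mathbb Z\to[0,1]$, equal to 1 on $[0,d/16]$ and to 0 above $d/4$, such that $\hat\psi(\theta)=\sum_j\psi(j)e^{-\mathrm ij\theta}$ satisfies*

$$|\hat\psi(\theta)|\le d\,e^{-2|\theta|\sqrt{kd}}\qquad(|\theta|\le\pi).$$

*Proof:* Let $R=d/(16\log d)=20\sqrt{kd}$ and $m_j=\lfloor R/2^j\rfloor$. Let $\xi=\sum_{j\ge0}2^j\xi_j$, with independent $\xi_j\sim\mathrm{Bin}(m_j,1/2)$. At most $\log d$ of the $m_j$ are nonzero, so $0\le\xi\le d/16$. Thus $\psi(j)=P(|j-\xi|\le d/8)$ has the required values, and

$$|\hat\psi(\theta)|\le(d/4+1)\prod_j|\cos(2^{j-1}\theta)|^{m_j}.$$

This settles $\theta=0$. For $\theta\ne0$, choose $j\ge0$ with $\pi/2<2^j|\theta|\le\pi$. The corresponding cosine is at most $2^{-1/2}$ in absolute value, and $m_j\ge R|\theta|/\pi-1$. The product is therefore at most $\sqrt2\,e^{-R|\theta|/10}$. Finally, $\sqrt2(d/4+1)\le d$. □

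Call a function $p$ with real symmetric $r\times r$ values **admissible** if the following hold for every real matrix-valued $q$ with $r$ rows and degree at most $k$:

- (A1) $\|p\|_2\le\sqrt r$;
- (A2) $\langle p,qq^\top\rangle\ge0$;
- (A3) $\|pq\|_2\le d\,\|q\|_2$.

These conditions are convex and invariant under translation. Hence $T_sp$ is admissible whenever $p$ is.

**Lemma 3** *Let $\mu$ be $d$-wise uniform, and let $a$ be a real $r\times r$ function with $0\preceq a\preceq I$ on the support of $\mu$. Put $\alpha(S)=\mathbb E_\mu[a\chi_S]$. Then $p=\sum_S\psi(|S|)\alpha(S)\chi_S$ is admissible.*

*Proof:* The characters of degree at most $d/2$ are orthonormal under $\mu$, so Bessel's inequality gives (A1). Since $2k\le d/16$, we have $\langle p,qq^\top\rangle=\mathbb E_\mu\operatorname{tr}(aqq^\top)\ge0$, which is (A2).

For (A3), let $F=pq$, which has degree at most $d/2$. Fourier inversion for $\psi$ gives

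$$\|F\|_2^2=\langle F,pq\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\hat\psi(\theta)B(\theta)\,d\theta, \tag{2}$$

where, with $\zeta=e^{\mathrm i\theta}$,

$$B(\theta)=\sum_{S,S'}\zeta^{|S\triangle S'|}\operatorname{tr}\big(\hat F(S)^\top\alpha(S\triangle S')\hat q(S')\big).$$

Let $F_U=\sum_{S\supseteq U}\zeta^{|S|}\hat F(S)\chi_S$, and define $q_U$ likewise. The identity

$$\zeta^{|S\triangle S'|}=\zeta^{|S|+|S'|}\sum_{U\subseteq S\cap S'}(\zeta^{-2}-1)^{|U|}$$

yields $B(\theta)=\sum_U(\zeta^{-2}-1)^{|U|}\,\mathbb E_\mu\operatorname{tr}(F_U^\top a\,q_U)$. Both $F_U$ and $q_U$ have degree at most $d/2$, so their 2-norms under $\mu$ equal their uniform 2-norms. With $\omega=|\zeta^{-2}-1|\le2|\theta|$, it follows that

$$|B(\theta)|\le\sum_U\omega^{|U|}\|F_U\|_2\|q_U\|_2.$$

For $\lambda\ge0$ we have

$$\sum_U\lambda^{|U|}\|F_U\|_2^2=\sum_S(1+\lambda)^{|S|}\|\hat F(S)\|_{\rm F}^2\le e^{\lambda d/2}\|F\|_2^2.$$

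The same holds for $q$ with $e^{\lambda k}$ in place of $e^{\lambda d/2}$. Apply Cauchy–Schwarz with $\lambda=\omega\sqrt{k/d}$ for $F$ and $\lambda=\omega\sqrt{d/k}$ for $q$. This gives $|B(\theta)|\le e^{2|\theta|\sqrt{kd}}\|F\|_2\|q\|_2$. By (2) and Lemma 2, $\|F\|_2^2\le d\|F\|_2\|q\|_2$. □

### 3.2. Extracting Squares under Noise

The next lemma splits a noisy PSD function into a square of nearly low degree and several PSD remainders. It plays the role of the decomposition steps of Kothari and Lin (2026) and Pelleriti and Pokutta (2026), and we claim no priority for that strategy.

**Lemma 4** *Let $\sigma>0$, $\sigma_i=2^{i-1}\sigma$ and $s_i=\sigma_1+\dots+\sigma_i$. Let $1\le J\le\log d$ be an integer with $s_J\le1/2$. If $f$ is a real $r\times r$ function with $0\preceq f\preceq MI$, then*

$$T_{s_J}f=HH^\top+\sum_{i=1}^JT_{s_J-s_i}R_i, \tag{3}$$

*where the $R_i$ are PSD-valued, $H$ is real with $r$ rows, and*

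1. $\|R_1\|_2^2\le\frac12(\|f\|_2^2-\|T_\sigma f\|_2^2)$;
2. $\|R_i\|_2\le e^{-\beta\sigma_{i-1}}\|f\|_2$ *for* $2\le i\le J$;
3. $\|H\|_\infty\le\sqrt M$ *and* $\|H^{>k}\|_2\le e^{-\beta\sigma_J}\sqrt{Mr}$.

*Proof:* For $\rho=e^{-s}$, define the amplitude damping operators

$$K^s_Sh=(1-\rho^2)^{|S|/2}\sum_{U\supseteq S}\rho^{|U\setminus S|}\hat h(U)\chi_{U\setminus S}.$$

For every complex matrix-valued $h$,

$$T_s(hh^*)=\sum_S(K_S^sh)(K_S^sh)^*. \tag{4}$$

Indeed, the coefficient of $\hat h(U)\hat h(U')^*\chi_{U\triangle U'}$ on the right is

$$\sum_{S\subseteq U\cap U'}(1-\rho^2)^{|S|}\rho^{|U|+|U'|-2|S|}=\rho^{|U\triangle U'|}.$$

A *history* is a sequence $(S_1,\dots,S_i)$ of sets. For a set $\Omega$ of histories of length $i$, let $K_\Omega h$ be the horizontal concatenation of the matrices $K^{\sigma_i}_{S_i}\cdots K^{\sigma_1}_{S_1}h$ over $\Omega$. By (4), $(K_\Omega h)(K_\Omega h)^*\preceq T_{s_i}(hh^*)$, so

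$$\|K_\Omega h\|_\infty\le\|h\|_\infty. \tag{5}$$

The 2-norm has a probabilistic description. Give the elements of $U$ independent exponential lifetimes of rate 2. Let $S_j$ be the set that dies during *stage* $j$, the interval $(s_{j-1},s_j]$, where $s_0=0$. Write $P_U$ for this law. The operator of a fixed history sends $\chi_U$ to the character of the survivors, multiplied by the square root of the probability of that history. Distinct sets $U$ compatible with the history have distinct survivors. Hence

$$\|K_\Omega h\|_2^2=\sum_UP_U(\Omega)\,\|\hat h(U)\|_{\rm F}^2. \tag{6}$$

The Riesz–Thorin theorem for Schatten norms (see Pisier & Xu, 2003) bounds the $4\to4$ norm of a linear map by the geometric mean of its $2\to2$ and $\infty\to\infty$ norms. Thus

$$\|K_\Omega h\|_4^2\le\max_UP_U(\Omega)^{1/2}\,\|h\|_4^2. \tag{7}$$

Now take $h=f^{1/2}$ and $\gamma_i=(i-1)/(2\log d)\le1/2$. A history *passes* stage $i$ if $|S_i|\le\gamma_i\sigma_ik$. Let $\Omega_i$ consist of the histories of length $i$ whose first failure is at stage $i$, and put $R_i=(K_{\Omega_i}h)(K_{\Omega_i}h)^\top$. Let $H=K_\Omega h$, where $\Omega$ consists of the histories that pass all $J$ stages. Applying (4) stage by stage to the histories that have not yet failed gives (3).

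*Item 1.* Only $S_1=\emptyset$ passes the first stage. So

$$R_1(u)=T_\sigma f(u)-(T_\sigma h(u))^2=\tfrac12\mathbb E\,(h(v)-h(v'))^2,$$

where $v,v'$ are independent noisy copies of $u$. For PSD matrices $A,A'$ we have the Powers–Størmer type inequality

$$\|(A-A')^2\|_{\rm F}\le\|A^2-A'^2\|_{\rm F}.$$

To see this, work in an eigenbasis of $A-A'$, with eigenvalues $\lambda_j$. The $j$-th diagonal entry of $A^2-A'^2$ is $\lambda_j(A+A')_{jj}$, and $(A+A')_{jj}\ge|\lambda_j|$. Jensen's inequality now gives

$$\|R_1\|_2^2\le\tfrac14\mathbb E\|f(v)-f(v')\|_{\rm F}^2=\tfrac12(\|f\|_2^2-\|T_\sigma f\|_2^2).$$

*Item 2.* Let $\delta=1/(5\log d)$ and $W=(1-2\delta)^{|S_{i-1}|}(1+\delta)^{|S_i|}$. An element is at most twice as likely to die in stage $i$ as in stage $i-1$. By independence, $W$ has mean at most 1 under every $P_U$. On $\Omega_i$,

$$\begin{aligned}\ln W&\ge\sigma_{i-1}k\big[-\gamma_{i-1}(2\delta+4\delta^2)+2\gamma_i(\delta-\delta^2/2)\big]\\&\ge\sigma_{i-1}k\big[\delta/\log d-5\delta^2/2\big]=2\beta\sigma_{i-1}.\end{aligned}$$

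Markov's inequality gives $P_U(\Omega_i)\le e^{-2\beta\sigma_{i-1}}$. Apply (7), noting that $\|h\|_4^2=\|f\|_2$.

*Item 3.* The first bound follows from (5). As in (6), $\|H^{>k}\|_2^2$ is at most $\|h\|_2^2\le Mr$ times the largest probability of passing stage $J$ with more than $k$ survivors. Condition on the elements alive at the start of that stage; there must be more than $k$ of them. Each dies during the stage with probability $1-e^{-2\sigma_J}\ge\sigma_J$, so $\mathbb E\,2^{-|S_J|}\le e^{-\sigma_Jk/2}$. The probability of passing is therefore at most

$$2^{\sigma_Jk/2}e^{-\sigma_Jk/2}\le e^{-\sigma_Jk/7}\le e^{-2\beta\sigma_J}.\qquad\square$$

### 3.3. Positivity and Rank Bounds

We now show that the negative part of an admissible function decays quickly under noise. If it oscillates, noise shrinks it directly. If it does not, Lemma 4 converts most of it into squares, against which an admissible function is essentially nonnegative.

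**Lemma 5** *If $p$ is admissible and $0<\tau\le1$, then*

$$\|(T_\tau p)_-\|_2\le100\,d\sqrt r\,e^{-\beta\tau/2000}.$$

*Proof:* By (A1) we may assume $\beta\tau\ge20$. Put $g_s=T_sp$ and

$$\varphi(s)=\|(g_s)_-\|_2,\qquad \Phi(s)=100\,d\sqrt r\,e^{-\beta(s-\tau/2)/1000}.$$

For every PSD-valued $R$,

$$-\langle g_s,R\rangle\le\varphi(s)\|R\|_2. \tag{8}$$

Let $\sigma=10/\beta$ and $M=e^{\beta\tau/16}$, and let $J$ be largest with $s_J\le\tau/2$. Then $1\le J\le\log d$. Also $\sigma_J>\tau/8$, because $4\sigma_J>s_{J+1}>\tau/2$.

We prove $\varphi\le\Phi$ on $[0,\tau]$. On $[0,\tau/2]$ this follows from (A1). By induction in steps of length $\sigma$, it suffices to treat $s\in(\tau/2,\tau]$ assuming the bound on $[0,s-\sigma]$.

Write $g=g_s$, and let $f$ be $g_-$ with its eigenvalues capped at $M$. Then $\|f\|_2^2\le-\langle g,f\rangle$. Let $\Pi$ project, pointwise, onto the eigenspaces of $g$ with eigenvalue below $-M$. Since $\Pi\preceq g^2/M^2$, properties (A1) and (A3) give

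$$\begin{aligned}\varphi(s)-\|f\|_2\le\|\Pi g\|_2&\le\|g\,g^{\le k}\|_2/M+\|g^{>k}\|_2\\&\le d\sqrt r/M+\sqrt r\,e^{-k\tau/2}\le\Phi(s)/50.\end{aligned}$$

It remains to show that $\|f\|_2\le0.98\,\Phi(s)$.

Suppose first that $\|T_\sigma f\|_2\le0.9\|f\|_2$. By (8),

$$\|f\|_2^2\le-\langle g_{s-\sigma},T_\sigma f\rangle\le0.9\,e^{0.01}\Phi(s)\|f\|_2,$$

which suffices.

Otherwise apply Lemma 4, where now $\|R_1\|_2\le0.31\|f\|_2$. Put $g'=g_{s-s_J}$. By (3) and (8),

$$\|f\|_2^2\le-\langle g',T_{s_J}f\rangle\le\sum_{i=1}^J\Phi(s-s_i)\|R_i\|_2-\langle g',HH^\top\rangle. \tag{9}$$

Since $s_i\le4\sigma_{i-1}$ for $i\ge2$, the sum is at most

$$\Phi(s)\|f\|_2\Big(0.31\,e^{0.01}+\sum_{i\ge2}e^{-0.996\,\beta\sigma_{i-1}}\Big)\le\tfrac13\Phi(s)\|f\|_2.$$

For the last term of (9), put $q=H^{\le k}$ and $G=H^{>k}$, and expand

$$HH^\top=qq^\top+qG^\top+GH^\top.$$

The function $g'$ is admissible. We handle the three terms by (A2), (A3) and (A1), respectively. As $\|q\|_2\le\|H\|_2\le\sqrt{Mr}$,

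$$\begin{aligned}-\langle g',HH^\top\rangle&\le\big(\|g'q\|_2+\|g'\|_2\|H\|_\infty\big)\|G\|_2\\&\le(d+1)Mr\,e^{-\beta\tau/8}\le(\Phi(s)/50)^2.\end{aligned}$$

So (9) gives $\|f\|_2\le\Phi(s)/3+\Phi(s)/50$. □

The **PSD rank** of a nonnegative matrix is the least $r$ for which its entries can be written as $\operatorname{tr}(a(u)b(v))$ with real PSD $r\times r$ matrices $a(u),b(v)$.

**Proposition 6** *There is an absolute constant $c_0>0$ with the following property. Let $\mu,\nu$ be $d$-wise uniform, with $16\le d\le n$. For each $u\in\operatorname{supp}\mu$, let $F_u$ be a real polynomial of degree at most $d/16$ with values in $[0,1]$ on $\operatorname{supp}\nu$. If the matrix $(F_u(v))$ indexed by the two supports has PSD rank at most $r$, then for $0<\tau\le1$,*

$$\mathbb E_{u\sim\mu}(T_{2\tau}F_u)(u)\ge-200\,d\,r^2\exp\!\Big(-\frac{c_0\,\tau d}{\log^4d}\Big).$$

*Proof:* We may assume that the matrix is nonzero. First we rescale a factorization, in the manner of Briët et al. (2015). Restrict to the span of the ranges of the $b(v)$, which can only lower $r$. Change basis so that the matrix of largest determinant in $\operatorname{conv}\{b(v)\}$ is $I$. First-order optimality gives $\operatorname{tr}b(v)\le r$. Also, $\operatorname{tr}a(u)$ is a convex combination of entries of the matrix, so it is at most 1.

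Let $p,p'$ be the functions given by Lemma 3 for $(\mu,a)$ and $(\nu,b/r)$. Put $g=T_\tau p$ and $g'=T_\tau p'$. For $|S|\le d/4$, bounded independence gives $\mathbb E_\nu[F_u\chi_S]=\hat F_u(S)$. This vanishes unless $|S|\le d/16$, where $\psi=1$. Hence

$$r\langle g,g'\rangle=\sum_Se^{-2\tau|S|}\psi(|S|)^2\,\mathbb E_{u\sim\mu}\big[\chi_S(u)\,\mathbb E_\nu[F_u\chi_S]\big]=\mathbb E_{u\sim\mu}(T_{2\tau}F_u)(u).$$

On the other hand, $\langle g,g'\rangle\ge-\|g_-\|_2\|g'\|_2-\|g\|_2\|g'_-\|_2$. Now apply (A1), Lemma 5 and the definition of $\beta$. □

To pass to relaxations we use the factorization theorem (Gouveia et al., 2013; see Pelleriti & Pokutta, 2026, Thm. 2.4). Take finitely many affine functions that are nonnegative on a set of size $N$, and finitely many points of that set. The theorem states that the matrix of their values has PSD rank at most $N+1$.

**Corollary 7** *Let $\mu,\nu$ be $d$-wise uniform, with $16\le d\le n$. Let $\bar{\mathcal Z}\subseteq[0,1]^n$ have size $N$ and contain $\operatorname{supp}\nu$. Then, for $1\le t\le n$,*

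$$P_{u\sim\mu}\Big(\inf_{z\in\bar{\mathcal Z}}\|z-u\|_1\ge t\Big)\le400\,n^2(N+1)^2\exp\!\Big(-\frac{c_0\,td}{2n\log^4d}\Big).$$

*Proof:* Let $A$ be the event in question. Put $F_u(z)=(\|z-u\|_1-t)/n$ for $u\in A$, and $F_u=0$ otherwise. Each $F_u$ is affine on the cube and has values in $[0,1]$ on $\bar{\mathcal Z}$. So Prop. 6 applies with $r=N+1$. For $\tau=t/(2n)$ and $u\in A$,

$$(T_{2\tau}F_u)(u)=\frac{1-e^{-2\tau}}2-\frac tn\le-\frac t{2n}\le-\frac1{2n}.$$

The claim follows since $d\le n$. □

## 4. Predicting Codewords

Let $V$ be a binary linear code of length $n$ such that both $V$ and its dual have minimum distance above $n/10$. A random code of dimension $\lfloor n/2\rfloor$ has this property with probability $1-o(1)$. Indeed, there are at most $2^{0.47n}$ nonzero words of weight at most $n/10$, and each lies in either one of the two codes with probability $O(2^{-n/2})$. By the dual distance, a uniform codeword is $\lfloor n/10\rfloor$-wise uniform. We take $n$ large throughout.

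The convex hull of a code defined by $s$ parity checks has an LP formulation of size $O(n2^s)$. It is the projection of the unit flows through the syndrome trellis, whose nodes record the position and the $s$ partial parities (Wolf, 1978). Intersecting the hulls of the individual checks of $V$ gives an outer polytope of size $O(n^2)$ whose integer points are exactly $V$ (Feldman et al., 2005). So this problem has a concise integer program, as Martins et al. require.

For an integer $1\le t\le n/40$, let $P_t$ be the following distribution. The output $Y$ is a uniform codeword, and the input $X$ is $Y$ with a uniformly chosen set of $t$ coordinates flipped. There is one feature, $f_i(x)=2x_i-1$. Thus $N_f=1$, $\kappa=|w|$, and

$$c^\top z=w\,(\|x\|_1-\|z-x\|_1)\qquad\text{for }z\in[0,1]^n. \tag{10}$$

**Proposition 8** *There is an absolute constant $C$ for which the following hold.*

1. *The weight $w^*=1+40t/n$ separates every example in the support of $P_t$ with a large margin.*
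2. *Let $\bar{\mathcal Z}$ be any outer approximation of size $N$, and put $t_0=C\log^4n\,\log(nN)$. With probability at least $1-1/n$ under $P_t$, for all $w\ne0$ simultaneously, every maximizer $\bar z$ of (10) over $\bar{\mathcal Z}$ has loss $\|\bar z-Y\|_1\ge t-t_0$.*

*In particular, if $t>t_0$, a random example is algorithmically separable with probability at most $1/n$.*

*Proof:* If $z\in V$ is at distance $m>n/10$ from $Y$, then

$$\|z-X\|_1-\|Y-X\|_1\ge m-2t\ge m(1-20t/n).$$

Since $(1+40t/n)(1-20t/n)\ge1$ for $t\le n/40$, item 1 follows.

For item 2 we may assume $t_0<t$. Both $X$ and $Y$ are $\lfloor n/10\rfloor$-wise uniform. If $C$ is large enough, Cor. 7 shows that $X$ is within distance $t_0$ of $\bar{\mathcal Z}$ with probability at least $1-1/n$. On this event, for $w>0$, every maximizer satisfies $\|\bar z-X\|_1\le t_0$, and hence $\|\bar z-Y\|_1\ge t-t_0$.

For $w<0$, a maximizer is a point of $\bar{\mathcal Z}$ farthest from $X$. The center of the cube belongs to $\mathcal Z$, so $\|\bar z-X\|_1\ge n/2$ and $\|\bar z-Y\|_1\ge n/2-t\ge t$. Finally, $w=0$ gives no unique maximizer. □

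For polynomial $N$, we may take $t=\lceil2t_0\rceil$, which gives failure at $\kappa=1+O(\log^5n/n)$. For $t\gg t_0$, the expected loss of relaxed inference is at least $(1-o(1))t$. This is asymptotically no better than copying the input, while exact inference has loss zero. More training data cannot help, even if they are used to choose the relaxation.

The next result shows that the dependence on size is essentially right. Let $N^*(\epsilon)$ be the least size of an outer approximation of $\mathcal Z$ for which (1) and $\kappa\le1+\epsilon$ imply algorithmic separation, for all features and examples.

**Proposition 9** *There is an absolute constant $C'$ such that, for $C'\log^5n/n\le\epsilon\le1$,*

$$\Omega(\epsilon n/\log^4n)\le\log N^*(\epsilon)\le O(\epsilon n\log n).$$

*The upper bound is attained by an LP whose integer points are exactly $V$.*

*Proof:* For the lower bound, apply Prop. 8 with $t=\lfloor\epsilon n/40\rfloor$. It forces $t\le C\log^4n\,\log(nN^*(\epsilon))$.

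For the upper bound, let $m=\lfloor\epsilon n\rfloor$. A word outside $V$ violates a random dual codeword, viewed as a parity check, with probability $1/2$. By a union bound, some $s=\lceil m\log(n+1)\rceil$ checks reject all such words of weight at most $m$. They define a code $V'\supseteq V$ whose hull has size $O(n2^s)$.

Suppose (1) holds with $\kappa\le1+\epsilon$, and put $e_i=\kappa-(2y_i-1)c_i\ge0$. Averaging (1) over $z\in V$ gives $\sum_i(2y_i-1)c_i\ge n$, so $\sum_ie_i\le\epsilon n$. Any $z\in V'\setminus V$ differs from $y$ on a set $D$ with $|D|>\epsilon n$. Therefore

$$c^\top(y-z)=\sum_{i\in D}(\kappa-e_i)\ge|D|-\epsilon n>0.$$

For $z\in V\setminus\{y\}$, positivity follows from (1). So $y$ is the unique maximizer over $\operatorname{conv}V'$. Intersect this hull with the polytope of size $O(n^2)$ above. □

The upper bound also shows that the factor $\tau$ in the exponent of Prop. 6 cannot be replaced by $\tau^{1-\delta}$ for any fixed $\delta>0$.

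Minimizing $\|z-x\|_1$ over a relaxation is the decoding method of Feldman et al. (2005). Ghazi and Lee (2015) proved limits on it for specific hierarchies and random low-density codes. For our codes, the limit applies to all relaxations.

**Corollary 10** *For $V$ as above, a decoder that minimizes $\|z-x\|_1$ over a fixed outer approximation of size $N$ corrects at most $O(\log^4n\,\log(nN))$ errors. As a relaxation of the nearest codeword problem, it has integrality ratio $\Omega\big(n/(\log^4n\,\log(nN))\big)$.*

*Proof:* Both claims are trivial if $t_0\ge n/80$. Otherwise, the first is Prop. 8 with $t=\lfloor t_0\rfloor+1$. For the second, take $t=\lfloor n/40\rfloor$. The nearest codeword to $X$ is at distance $t$, while the relaxed optimum is at most $t_0$ with positive probability. □

**An explicit variant.** The failure does not depend on exact inference being hard. Take the Reed–Solomon code of length $Q=2^m$ and dimension $Q/2$ over $\mathbb F_Q$, and expand each symbol in a basis over $\mathbb F_2$, so that $n=mQ$. The binary code has distance above $Q/2$, and a uniform codeword is $Q/2$-wise uniform. For $t\le Q/8$, the proof of Prop. 8 goes through with $w^*=1+8t/Q$ and $t_0=O(\log^5n\,\log(nN))$. Here standard algebraic decoding performs exact inference on every example in polynomial time.

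## 5. Conclusions

A margin condition guarantees algorithmic separability up to $\kappa=1+1/n$ for an elementary reason. In the worst case over concise integer programs, no polynomial-size linear or semidefinite relaxation extends the guarantee beyond $1+O(\log^5n/n)$. Any substantially better guarantee must therefore use further properties of the output polytope or of the data. Our lower bound concerns code polytopes, and leaves open the threshold for the dependency parsing polytopes of Martins et al. We also do not know whether the factor $\log^4d$ in Prop. 6 can be removed.
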